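# Minimum Entropy and Maximum Margin: A Short Proof

Claude

*Autonomous unpublished manuscript*

Entropy regularization fits a probabilistic classifier to labeled examples while penalizing its uncertainty on unlabeled ones. A theorem of Grandvalet and Bengio states that, for logistic regression on separable labeled data, relaxing the bound on the weights drives the margin over all examples to its largest possible value. We prove this theorem with one chain of elementary inequalities, in which labeled and unlabeled examples play the same role. The proof needs no asymptotic expansion of the criterion, no discussion of which examples are closest to the boundary, and no preliminary study of the optimal classifier. The same chain gives a convergence rate, and a three-point example shows that its order cannot be improved.

## 1 Introduction

The minimum entropy criterion and the transductive margin of Vapnik [1998] both express a preference for decision boundaries that stay away from unlabeled data. Theorem 9.1 of Grandvalet and Bengio [2006] makes the link precise: as the norm constraint is lifted, optimizing the first amounts to maximizing the second.

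The criterion mixes two kinds of terms, which decay with the margin $m$ like $e^{-m}$ and $me^{-m}$. The original proof works out which kind dominates. Here, we show that this question can be bypassed. At the unknown optimum, only a lower bound on the cost is needed, and the logistic loss supplies one for both kinds of examples. An upper bound is needed only along one fixed direction, where a factor $m$ is harmless.

Section 2 sets the notation and bounds the cost of one example. Section 3 reviews earlier arguments and states the theorem. The speed of convergence is examined in section 4, which the proof does not use. The proof is given in section 6, and relies on no cited result.

## 2 Derivation of the Bounds

In this section, we first recall the criterion and the margin. We then derive the two inequalities that connect them.

### 2.1 Criterion

The sample consists of $x_1,\dots,x_n\in\mathbb{R}^d$. The first $l$ points carry labels $y_i\in\{-1,+1\}$, and the other $u=n-l$ are unlabeled. With $\theta=(\mathbf{w},b)$, the model is
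$$P(y|x;\theta)=\frac{1}{1+e^{-y(\mathbf{w}^\top x+b)}}\ .$$

Fix $\lambda>0$, and give each example a cost $f_i\ge 0$ and a weight $\lambda_i>0$:
$$
\begin{aligned}
f_i(\theta)&=-\ln P(y_i|x_i;\theta)\ , & \lambda_i&=1 && \text{for } i\le l\ ,\\
f_i(\theta)&=-\sum_{y=\pm1}P(y|x_i;\theta)\ln P(y|x_i;\theta)\ , & \lambda_i&=\lambda && \text{for } i>l\ .
\end{aligned}
$$
Maximizing the minimum entropy criterion [Grandvalet and Bengio, 2006, equation (9.7)] means minimizing its negative,
$$F(\theta)=\sum_{i=1}^n\lambda_i f_i(\theta)\ . \tag{1}$$

### 2.2 Margin

Let $m_i(\theta)=y_i(\mathbf{w}^\top x_i+b)$ for a labeled example, and $m_i(\theta)=|\mathbf{w}^\top x_i+b|$ for an unlabeled one. In both cases $m_i(B\theta)=Bm_i(\theta)$ for $B>0$. The margin of a classifier with $\mathbf{w}\neq0$ and the maximal margin are
$$\gamma(\theta)=\min_{1\le i\le n}\frac{m_i(\theta)}{\|\mathbf{w}\|}\ ,\qquad \gamma^*=\sup_{\theta:\,\mathbf{w}\ne0}\gamma(\theta)\ .$$

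The labeled examples form a *separable two-class sample* if both labels occur and some $\theta$ has $m_i(\theta)>0$ for all $i\le l$. Three routine facts make the problem well posed for such a sample.

- We have $\gamma^*>0$, since a small change of $b$ moves a separating hyperplane off the unlabeled points.
- Two examples with opposite labels satisfy $m_i+m_j\le\|\mathbf{w}\|\,\|x_i-x_j\|$. Thus $\gamma^*$ is finite, and $\mathbf{w}\ne0$ whenever all $m_i$ are positive.
- The function $F$ has a minimizer on $\{\|\mathbf{w}\|\le B\}$, since it is continuous and its labeled part tends to infinity with $|b|$, uniformly on this set.

If only one label occurred, sending $b$ to infinity with that sign would show that neither a minimizer of $F$ nor a finite maximal margin exists.

### 2.3 How Much Does an Example Cost?

Write $m=m_i(\theta)$ and $p=1/(1+e^{-m})$. A labeled example costs $-\ln p=\ln(1+e^{-m})$. For an unlabeled example, $m\ge0$ and the two class probabilities are $p$ and $pe^{-m}$, so that the cost is $\ln(1+e^{-m})+pme^{-m}$. As $\ln(1+t)\le t$ and $p\le1$, every example satisfies
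$$\ln\left(1+e^{-m}\right)\ \le\ f_i(\theta)\ \le\ (1+|m|)\,e^{-m}\ . \tag{2}$$
For unlabeled data, the left inequality is the classical fact that Shannon entropy is at least min-entropy.

## 3 Related Arguments

### 3.1 Supervised Learning

Tong and Koller [2000] obtained maximal margin hyperplanes as limits of probabilistic classifiers. Rosset et al. [2004] gave a sufficient condition on a loss for its regularized minimizers to approach such hyperplanes. Their technique was extended to homogeneous models by Wei et al. [2019]; see also Ji et al. [2020] for losses with exponential tails. These results concern a single loss applied to labeled data.

We borrow from this line of work the idea of comparing one term of the optimal cost with the whole cost of a rescaled separator. Its most concise form known to us is Lemma 3 of Nacson et al. [2019]: for the exponential loss, the unnormalized margin of the constrained optimum is within $\ln n$ of the best one. That lemma could be applied to the functions $-\ln(\lambda_i f_i)$, but it would then control a transformed margin, which would remain to be related to the true one. For the true margin, a bounded gap is false under criterion (1), as section 4.2 shows.

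### 3.2 Entropy Clustering

Zhang and Boykov [2023] prove a margin maximizing property for entropy-based clustering with linear softmax models. Their setting has no labeled examples. It involves a vanishing norm penalty, and a balance requirement that excludes trivial partitions.

### 3.3 Semi-Supervised Margin Maximization

The result below is Theorem 9.1 of Grandvalet and Bengio [2006], in the notation of section 2. Its proof is deferred to section 6.

**Theorem 1** *Let the labeled examples form a separable two-class sample, and let $\lambda>0$. For each $B>0$, let $\theta_B=(\mathbf{w}_B,b_B)$ be any minimizer of (1) subject to $\|\mathbf{w}\|\le B$, the bias being free. Then $\gamma(\theta_B)\to\gamma^*$ as $B\to\infty$.*

The only earlier proof of this statement that we know of is the original one, which has four stages:

1. It shows that the optimum eventually has positive margins.
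2. It expands both kinds of costs along a ray $B\theta$.
3. It extracts the leading term, with two cases according to whether the smallest margin is reached on labeled or on unlabeled data.
4. It compares the leading terms of two fixed rays.

Since the direction of $\theta_B$ varies with $B$, passing from the last stage to the theorem also requires some uniformity over rays, which is left implicit there.

The proof in section 6 dispenses with the first three stages. It replaces the fourth by a comparison involving $\theta_B$ itself, so that no question of uniformity arises. It does not need to know that the norm constraint is active, that $\gamma^*$ is attained, or that entropy is monotone in the margin, and it extracts no convergent subsequence.

Convergence of the hyperplanes is a consequence of the theorem. For large $B$, the normalized parameter $\theta_B/\|\mathbf{w}_B\|$ separates the two classes, so its bias is at most $\max_i\|x_i\|$ in absolute value. These parameters are thus bounded, and by continuity all their limit points have margin $\gamma^*$. Hence they approach the set of maximal margin classifiers.

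## 4 Speed of Convergence

### 4.1 General Data

Let $K=(l+\lambda u)/\min(1,\lambda)$. Under the assumptions of theorem 1,
$$\gamma^*-\gamma(\theta_B)\ \le\ \frac{\ln\big(2K(1+B\gamma^*)\big)}{B} \tag{3}$$
whenever the right-hand side is less than $\gamma^*$.

To see this, use the first three inequalities of chain (4) in section 6. They hold for all $B>0$ and all $\theta$ with $\|\mathbf{w}\|=1$ and $\gamma(\theta)>0$. Since $(1+t)e^{-t}$ decreases for $t\ge0$, letting $\gamma(\theta)\to\gamma^*$ gives, for every $i$,
$$\ln\left(1+e^{-m_i(\theta_B)}\right)\le\varepsilon\ ,\qquad\text{where }\ \varepsilon=K(1+B\gamma^*)e^{-B\gamma^*}\ .$$
The condition on $B$ means that $\varepsilon<1/2$. Then $e^{-m_i(\theta_B)}\le e^\varepsilon-1\le2\varepsilon$, so that $m_i(\theta_B)\ge-\ln(2\varepsilon)>0$. Dividing by $\|\mathbf{w}_B\|\le B$ yields (3).

### 4.2 Artificial Data

The order $(\ln B)/B$ is reached with three points on the real line: a negative example at $-1$, a positive example at $2$, and an unlabeled example at $1$. Their margins $m_i$ are $w-b$, $2w+b$ and $|w+b|$. We have $\gamma(\theta)>1/2$ exactly when $|b|<w/2$, and then $\gamma(\theta)=1-|b|/w$. In particular, $\gamma^*=1$.

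By theorem 1, $\theta_B=(w,b)$ lies in this region for large $B$. Moreover $w=B$, since scaling $\theta_B$ up would lower all three costs. The condition $\partial F/\partial b=0$ reads
$$\frac{1}{1+e^{w-b}}=\frac{1}{1+e^{2w+b}}+\lambda\,\frac{(w+b)\,e^{-(w+b)}}{\left(1+e^{-(w+b)}\right)^2}\ .$$
The left-hand side is at most $e^{b-B}$. As $w+b>B/2$, the right-hand side is at least $(\lambda B/8)\,e^{-B-b}$. Hence $e^{2b}\ge\lambda B/8$, and
$$\gamma^*-\gamma(\theta_B)=\frac{|b|}{B}\ \ge\ \frac{\ln(\lambda B/8)}{2B}\ .$$

## 5 Conclusion

Margin maximization by entropy regularization rests on two facts: every example costs at least its logistic loss, and at most its exponential loss times a linear factor. With these bounds, the comparison used in supervised learning treats labeled and unlabeled data at once. The linear factor has no effect on the limiting margin, although it can slow convergence to the order $(\ln B)/B$. Like the original theorem, these results describe global optima, which local search may miss because the criterion is not convex.

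## 6 Proof of Theorem 1

**Theorem 1** *Let the labeled examples form a separable two-class sample, and let $\lambda>0$. For each $B>0$, let $\theta_B=(\mathbf{w}_B,b_B)$ be any minimizer of (1) subject to $\|\mathbf{w}\|\le B$, the bias being free. Then $\gamma(\theta_B)\to\gamma^*$ as $B\to\infty$.*

**Proof.** Let $0<r<\gamma^*$, and fix $\theta$ with $\|\mathbf{w}\|=1$ whose margins $a_j=m_j(\theta)$ all exceed $r$. For all large $B$ and every $i$,
$$
\lambda_i\ln\left(1+e^{-m_i(\theta_B)}\right)\ \le\ F(\theta_B)\ \le\ F(B\theta)\ \le\ \sum_{j=1}^n\lambda_j(1+Ba_j)e^{-Ba_j}\ <\ \lambda_i\ln\left(1+e^{-Br}\right). \tag{4}
$$
The first and third inequalities come from (2), and the second from the optimality of $\theta_B$. The last one holds because, after multiplication by $e^{Br}$, its left side tends to $0$ and its right side to $\lambda_i>0$.

Comparing the two ends of (4) gives $m_i(\theta_B)>Br\ge r\|\mathbf{w}_B\|$ for every $i$. Thus $r<\gamma(\theta_B)\le\gamma^*$ for all large $B$, and $r$ can be taken arbitrarily close to $\gamma^*$. ∎

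## References

Y. Grandvalet and Y. Bengio. Entropy regularization. In O. Chapelle, B. Schölkopf, and A. Zien, editors, *Semi-Supervised Learning*, chapter 9. MIT Press, 2006.

Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In *COLT*, 2020. arXiv:2006.11226.

M. S. Nacson, S. Gunasekar, J. D. Lee, N. Srebro, and D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. In *ICML*, 2019. arXiv:1905.07325.

S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *Advances in Neural Information Processing Systems 16*, pages 1237–1244, 2004.

S. Tong and D. Koller. Restricted Bayes optimal classifiers. In *AAAI*, pages 658–664, 2000.

V. Vapnik. *Statistical Learning Theory*. John Wiley & Sons, 1998.

C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1810.05369.

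Z. Zhang and Y. Boykov. Discriminative entropy clustering and its relation to K-means and SVM. arXiv:2301.11405, 2023.
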